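\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\WSO}{\mathsf{WSO}}
\newcommand{\diag}{\operatorname{diag}}

\title{Weighted Quasi-Monte Carlo from Random Samples\\ via Spread Colorings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-Monte Carlo (QMC) point sets can be extracted from independent uniform samples in $[0,1]^d$. For coordinate weights $\gamma_j$, Chen, Jiang and Kirk select $n$ out of $n^2$ samples with mean squared error $O(n^{-2}d\log(dn)\prod_j(1+\gamma_j^2\log n))$ for integrands of unit weighted smoothed-out variation.

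We show that, with the same samples, the factor $d\log(dn)$ and the two largest factors of the product can be removed. For unit weights this lowers the best known power of $\log n$ from $d$ to $d-2$. For $\gamma_j=j^{-\alpha}$, our general bound is $n^{-\min\{2,1+2\alpha\}+o(1)}$ uniformly in $d$, and no polynomial number of samples gives a better exponent. The selection rule is obtained by an existence argument. We also give an explicit online rule that uses $(1+\varepsilon)n$ samples and has the optimal order for this budget, for all weights and dimensions.
\end{abstract}

\section{Introduction}

Many problems in statistics, finance and physics require the integral of a function $f$ over $[0,1]^d$ with $d$ large. Averaging $f$ over a set $A$ of $n$ points incurs the error
\[
\err(A,f):=\frac1n\sum_{x\in A}f(x)-\int_{[0,1]^d}f(x)\,dx .
\]
\emph{Monte Carlo (MC) methods} take independent and identically distributed (IID) uniform points. Their mean squared error is $\sigma(f)^2/n$, where $\sigma(f)^2$ is the variance of $f$. \emph{Quasi-Monte Carlo (QMC) methods} come close to the rate $n^{-2}$ for functions of bounded Hardy--Krause variation, but they prescribe where $f$ is evaluated.

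We study methods that have access only to random points. A \emph{selection rule} sees a pool of $N$ IID uniform points, but not $f$, and returns $n$ of them. It may use additional randomness.

\subsection{Beyond Hardy--Krause from Random Samples}

Bansal and Jiang \cite{BJ25} repeatedly halve a pool of $n^2$ points with low-discrepancy colorings. Their error is governed by a \emph{smoothed-out variation}, which can be far smaller than the Hardy--Krause variation. For unit variation and fixed $d$, the best bound we know of is $O_d(n^{-2}\log^dn)$, from the analysis of Chen, Jha and Jiang \cite{CJJ26}. Ezeunala, Jha and Jiang \cite{EJJ26} reach the same order with $(1+\varepsilon)n$ samples, in the online thinning model of \cite{DFGR19}.

\subsection{Weighted Spaces in High Dimension}

Following \cite{SW98}, let weights $\gamma_1\ge\dots\ge\gamma_d>0$ measure the importance of the coordinates. For $k\in\Z^d$, put
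\[
w(k):=\prod_{j=1}^d\Big(1+\frac{|k_j|}{\gamma_j^2}\Big),\qquad r(k):=w(k)-1,\qquad
\sigma_{\WSO}(f)^2:=\sum_{k\ne0}r(k)|\widehat f(k)|^2 .
\]
This is the \emph{weighted smoothed-out variation} of Chen, Jiang and Kirk \cite{CJK25}. Their main theorem splits $n^2$ samples into sets $A$ of size $n$ with
\begin{equation}\label{eq:old}
\E[\err(A,f)^2]\le O\Big(\frac{d\log(dn)\prod_{j=1}^d(1+\gamma_j^2\log n)}{n^2}\Big)\,\sigma_{\WSO}(f)^2 .
\end{equation}

\noindent\textbf{Other Models.} More is known for methods that are not selection rules. Randomized Frolov cubature has no logarithmic loss, with constants that depend on $d$ \cite{Ull17}. Randomized lattice rules are within $n^{\varepsilon}$ of the optimal rate, uniformly in $d$, under a summability condition on the weights \cite{KKNU19}. Control variates give bounds in terms of approximation numbers, using unequal quadrature weights \cite{Kri19}.

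\subsection{Our Contributions}

Throughout, $\log$ has base $2$, and $C,c$ denote positive absolute constants. Let $\cN_j(T)$ be the number of $k\in\Z^d$ that are supported on the first $j$ coordinates and have $w(k)\le T$. The zero vector is counted when $T\ge1$.

\begin{theorem}[Weighted spread transference]\label{thm:main}
Let $n\ge2$ and $1=\gamma_1\ge\dots\ge\gamma_d>0$. Suppose that $0<R\le n$ satisfies
\begin{equation}\label{eq:cond}
\cN_d(R)\le n\log n\qquad\text{and}\qquad \cN_{j-1}(\gamma_j^2R)\le n\quad(2\le j\le d).
\end{equation}
There is a rule that selects a set $A$ of $n$ out of $n^2$ samples such that every $f\in L^2([0,1]^d)$ has $\E[\err(A,f)]=0$ and
\begin{equation}\label{eq:main}
\E[\err(A,f)^2]\le\frac Cn\sum_{k\ne0}\min\Big\{1,\frac{r(k)}R\Big\}|\widehat f(k)|^2 .
\end{equation}
For a suitable $R$, this gives $\E[\err(A,f)^2]\le C\,\Gamma\, n^{-2}\sigma_{\WSO}(f)^2$, where
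\[
\Gamma:=\inf_{\delta>0}\ n^{\delta}\prod_{j=3}^d\Big(1+\frac{2\gamma_j^2}{\delta}\Big)\ \le\ 4\prod_{j=3}^d(1+\gamma_j^2\log n).
\]
\end{theorem}

Other weights reduce to this case. Raising $\gamma_1$ to $1$ only decreases $\sigma_{\WSO}$. Lowering the weights above $1$ to $1$ multiplies $\sigma_{\WSO}^2$ by at most $\prod_j\max\{1,\gamma_j^2\}$.

By \eqref{eq:main}, the error is never more than a constant times that of MC. The following table compares mean squared errors when $\sigma_{\WSO}(f)=1$; see Remark~\ref{rem:poly}.

\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}\hline
Weights & Earlier selection rules & Theorem~\ref{thm:main}\\\hline
$\gamma_j=1$, fixed $d\ge2$ & $n^{-2}\log^dn$ & $n^{-2}\log^{d-2}n$\\
$\gamma_j=j^{-\alpha}$, $\alpha>\frac12$ & $n^{-2}d\log(dn)\exp(C_\alpha\log^{\frac1{2\alpha}}n)$ & $n^{-2}\exp(C_\alpha\log^{\frac1{2\alpha+1}}n)$\\
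$\gamma_j=j^{-\alpha}$, $0<\alpha\le\frac12$ & no gain over MC as $d\to\infty$ & $n^{-1-2\alpha+o(1)}$\\\hline
\end{tabular}
\end{center}

\noindent\textbf{Other Sample Budgets and Lower Bounds.} In the last two rows, the power of $n$ is optimal among bounds uniform in $d$, for every pool of polynomial size (Theorem~\ref{thm:lower}). For pools of size $(1+\varepsilon)n$ we determine the optimal error for all weights, up to factors that depend only on $\varepsilon$ (Theorems~\ref{thm:online} and~\ref{thm:lower}). If the points may be placed freely and $\alpha>1/2$, we obtain $O_\alpha(n^{-2})$ uniformly in $d$ (Theorem~\ref{thm:halton}).

These results concern error and sample size. The algorithm of \cite{CJK25} comes with a running time bound, whereas the rule in Theorem~\ref{thm:main} is only shown to exist.

\medskip\noindent\textbf{Roadmap.} Section~\ref{sec:main} describes the construction behind Theorem~\ref{thm:main}. Section~\ref{sec:other} treats the other two budgets, and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:disc} lists open questions. The proofs are in the appendix.

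\section{The QMC Construction from $n^2$ Samples}\label{sec:main}

We first build a good random point set without looking at the pool, keeping as much randomness in it as possible. We then show that this randomness forces the pool to contain sets of the same quality.

\subsection{Notation}

Write $e_k(x):=\exp(2\pi\mathrm i\langle k,x\rangle)$ and $\rho_k(A):=\sum_{x\in A}e_k(x)$. Let $A$ be a random set of $n$ points and $\Delta$ an independent uniform shift modulo $1$. Then $A+\Delta$ is unbiased, and Parseval's identity in $\Delta$ gives
\begin{equation}\label{eq:shift}
\E[\err(A+\Delta,f)^2]=n^{-2}\sum_{k\ne0}|\widehat f(k)|^2\,\E|\rho_k(A)|^2 .
\end{equation}

\noindent\textbf{Real Basis.} For each pair $\pm k\ne0$ take $\sqrt2\operatorname{Re}e_k$ and $\sqrt2\operatorname{Im}e_k$. List these functions, pair by pair, as $\phi_1,\phi_2,\dots$ in nondecreasing order of $r(k)$. Let $r_1\le r_2\le\cdots$ be the corresponding values. Then $\sigma_{\WSO}(f)^2=\sum_ir_i\langle f,\phi_i\rangle^2$ for real $f$.

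\smallskip\noindent\textbf{Spread.} A random tuple $(y_1,\dots,y_n)$ of points is \emph{$K$-spread} if
\[
\Pr[y_i\in Q_i\text{ for all }i\in S]\le(K2^{-md})^{|S|}
\]
for all $m$, all $S\subseteq[n]:=\{1,\dots,n\}$ and all dyadic cubes $Q_i$ of side $2^{-m}$.

\subsection{$\mathsf{SpreadDigits}$ Algorithm}

Each binary digit of the $n$ points is chosen by a coloring that gives up only $\theta$ bits of randomness per point. The coloring combines the iterated rounding of Beck and Fiala \cite{BF81} with the sub-isotropic steps of Bansal and Garg \cite{BG17,Ban19}.

\begin{lemma}[Spread coloring]\label{lem:color}
Let $0<\theta\le\frac12$, and let $v_1,v_2,\ldots\in\R^s$ be a finite or infinite list with $\|v_m\|_\infty\le\sqrt2$. There is a random $\xi\in\{\pm1\}^s$ with $\E\xi=0$ such that
\begin{enumerate}
\item[(i)] $\E\langle\xi,v_m\rangle^2\le4\min\{s,m/\theta\}$ for all $m$;
\item[(ii)] $\Pr[\xi_i=\sigma_i\text{ for all }i\in S]\le2^{-(1-\theta)|S|}$ for all $S\subseteq[s]$ and $\sigma\in\{\pm1\}^S$.
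\end{enumerate}
\end{lemma}

For $j\in[d]$ and $\ell\ge0$, put $R_{j,\ell}:=\gamma_j^2R\,2^{-\ell-1}$. Call the digit $(j,\ell)$ \emph{active} if $R_{j,\ell}\ge1$. The finitely many active digits receive the budgets
\[
\theta_{1,\ell}:=\frac14,\qquad \theta_{j,\ell}:=\frac{2^\ell\,\cN_{j-1}(R_{j,\ell})}{4n}\quad(j\ge2).
\]
As in component-by-component constructions of lattice rules \cite{SR02}, the coordinates are fixed one after another.

\begin{algorithm}[H]
\caption{$\mathsf{SpreadDigits}$}
\begin{algorithmic}[1]
\For{$j=1,\dots,d$}
\State Let $\psi_1=1$, and let $\psi_2,\psi_3,\dots$ list in order the $\phi_i$ that depend only on coordinates $<j$
\For{$\ell=0,1,\dots$, and independently for each dyadic interval $I$ of length $2^{-\ell}$}
\State $J_I\gets\{i\in[n]:\text{the digits chosen so far place }y_{i,j}\text{ in }I\}$
\State If $(j,\ell)$ is active, color $J_I$ by Lemma~\ref{lem:color} with $\theta=\theta_{j,\ell}$ and $v_m=(\psi_m(y_i))_{i\in J_I}$
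\State Otherwise color $J_I$ by independent uniform signs
\State Place $y_{i,j}$ in the left half of $I$ if $\xi_i=1$, and in the right half if $\xi_i=-1$
\EndFor
\EndFor
\State\Return $Y=(y_1,\dots,y_n)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:digits}
Under the hypotheses of Theorem~\ref{thm:main}, all budgets are at most $\frac12$, the output $Y$ is $\sqrt n$-spread, and $\E|\rho_k(Y)|^2\le Cn\min\{1,w(k)/R\}$ for every $k\ne0$.
\end{proposition}

The next lemma takes the place of the classical transference principle. It rests on the threshold theorem of Frankston, Kahn, Narayanan and Park \cite{FKNP21}.

\begin{lemma}[Spread transference]\label{lem:transfer}
Let $n\ge n_0$, an absolute constant. Suppose that an $n$-tuple $Y$ is $\sqrt n$-spread and that $\E|\rho_k(Y)|^2\le b(k)$ for all $k\ne0$, where $b(k)\ge1$. Then some unbiased rule selects $n$ out of $n^2$ samples with
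\[
\E[\err(A,f)^2]\le5n^{-2}\sum_{k\ne0}b(k)|\widehat f(k)|^2\qquad\text{for all }f\in L^2 .
\]
\end{lemma}

These three statements and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:main}.

\begin{remark}\label{rem:poly}
Let $\gamma_j=j^{-\alpha}$. If $\alpha>1/2$, comparison with an integral gives $\sum_j\ln(1+2\gamma_j^2/\delta)\le C_\alpha\delta^{-1/(2\alpha)}$. The choice $\delta=(\log n)^{-2\alpha/(2\alpha+1)}$ yields the second row of the table.

If $\alpha\le1/2$, fix any $p>1/(2\alpha)$. Then
\[
\cN_d(R)\le R^p\sum_kw(k)^{-p}\le R^p\prod_{j\ge1}(1+2\zeta(p)j^{-2\alpha p})=:C_{\alpha,p}R^p .
\]
So $R=(n/C_{\alpha,p})^{1/p}$ satisfies \eqref{eq:cond}, which yields the third row.
\end{remark}

\begin{remark}
The theorem also improves the truncation dimension bound of \cite{CJK25}. Apply it with unit weights to the first $s\ge2$ coordinates, and let $f_s$ be the average of $f$ over the others. Those coordinates remain IID, so the mean squared error is at most $\sigma(f-f_s)^2/n+C(1+\log n)^{s-2}\sigma_{\WSO}(f_s)^2/n^2$. In \cite{CJK25} the two terms carry the factors $\log n$ and $\log^{s+1}(dn)$.
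\end{remark}

\section{The Constructions for Other Sample Budgets}\label{sec:other}

In this section the weights are arbitrary positive numbers. The proofs are in Appendix~\ref{app:other}.

\subsection{Online Thinning of $(1+\varepsilon)n$ Samples}

Fix $0<\varepsilon\le1$. We collect the points in batches, each of which cancels the fluctuation of the previous one. A linear correction, as in \cite{EJJ26}, can be too large to serve as a rejection probability. We therefore truncate it and correct the truncation error on a smaller set of frequencies. Iterated truncation appears in \cite{LV10}, and geometric batch sizes in \cite{Kri19}.

Let $P_m$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_m$, and let $K_m$ be its kernel. Consider a batch $y_1,\dots,y_s$ of IID points with a known density $p\le2$. Put
\[
\eta:=\varepsilon/36,\qquad m_\ell:=\lfloor\eta^2s\,16^{-\ell}\rfloor,\qquad\tau_\ell:=\eta s\,2^{-\ell}.
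\]
Let $h_\ell$ be the odd $C^1$ function whose derivative is $0$ on $[0,\tau_\ell]$, affine on $[\tau_\ell,2\tau_\ell]$, and $1$ on $[2\tau_\ell,\infty)$. Define functions on $[0,1]^d$ by
\begin{equation}\label{eq:cascade}
F_0:=\sum_{a=1}^s\big(K_{m_0}(\cdot,y_a)-P_{m_0}p\big),\qquad S_\ell:=h_\ell(F_\ell)-\E h_\ell(F_\ell),\qquad F_{\ell+1}:=P_{m_{\ell+1}}S_\ell .
\end{equation}
The expectation is pointwise and is taken over the batch, with $p$ fixed. The \emph{correction} of the batch is $G:=\sum_{\ell\ge0}(F_\ell-S_\ell)$. The terms of this sum vanish once $m_\ell=0$.

\begin{algorithm}[H]
\caption{$\mathsf{BatchThin}$}
\begin{algorithmic}[1]
\State $A\gets\emptyset$, $G_0\gets0$
\For{$t=1,2,\dots$ while $|A|<n$}
\State $s_t\gets\lceil(n-|A|)/2\rceil$
\For{$s_t$ rounds}
\State Draw a sample $x$; with probability $\varepsilon/2+G_{t-1}(x)/s_t$, replace it by the next sample
\State Add the resulting point to $A$
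\EndFor
\State $G_t\gets$ the correction of this batch, whose density is $p_t=1-(G_{t-1}-\int G_{t-1})/s_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:online}
$\mathsf{BatchThin}$ uses at most $2n$ samples, and at most $(1+\varepsilon)n$ in expectation. It is unbiased, and for every real $f\in L^2$,
\[
\E[\err(A,f)^2]\le\frac C{n^2}\sum_i\min\{n,i/\varepsilon^2\}\langle f,\phi_i\rangle^2\le\frac{2C}{\varepsilon^2}\cdot\frac{\sigma_{\WSO}(f)^2}{n\,r_n}.
\]
\end{theorem}

\subsection{Freely Chosen Points}

Let $b_j$ be the $j$th prime. Take the first $n$ Halton points in the bases $b_1,\dots,b_d$, apply Owen's nested uniform scrambling \cite{Owe95}, and add a uniform shift modulo $1$. The following estimate is close in spirit to the gain coefficient bounds of Owen and Pan \cite{OP23}.

\begin{theorem}\label{thm:halton}
This point set satisfies $\E[\err(A,f)^2]\le n^{-2}\prod_{j=1}^d\max\{1,15b_j\gamma_j^2\}\cdot\sigma_{\WSO}(f)^2$. The product is bounded uniformly in $d$ if $\gamma_j^2\,j\log j\to0$.
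\end{theorem}

\section{Lower Bounds}\label{sec:lower}

The following bounds allow the rule to see the whole pool and to use unlimited computation. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Suppose that a rule selects $n$ out of $N$ samples, and that $\E[\err(A,f)^2]\le\mathcal E\,\sigma_{\WSO}(f)^2$ for all real $f$. Then
\begin{enumerate}
\item[(a)] $\mathcal E\ge(n/N)^3/(24\,n\,r_n)$;
\item[(b)] $\mathcal E\ge\gamma_M^2/(4n)$ if $M:=\lceil48n\ln(eN/n)\rceil\le d$;
\item[(c)] $\mathcal E\ge\gamma_1^2/(4n^2)$.
\end{enumerate}
\end{theorem}

By (a), Theorem~\ref{thm:online} is sharp for fixed $\varepsilon$, simultaneously in $n$, $d$ and the weights. For unit weights and fixed $d\ge2$, the standard hyperbolic cross count gives $r_n\asymp_dn/\log^{d-1}n$. In that case Theorem~\ref{thm:main} beats every rule with $O(n)$ samples by a factor of order $\log n$. Parts (b) and (c) show that the exponents in the table are optimal, and that Theorem~\ref{thm:main} is optimal up to a constant when $d\le2$.

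\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} says that a pool of $n^2$ points, which offers about $\log n$ bits of choice per selected point, is enough to control $n\log n$ frequencies. The second condition in \eqref{eq:cond} ensures that no single digit has to control more than $O(n)$ of them.

Three questions remain. We do not know whether $\log^{d-2}n$ is optimal for $n^2$ samples when $d\ge3$. We have no efficient algorithm for Lemma~\ref{lem:transfer}, and it produces one good set, whereas \cite{CJK25} partitions the whole pool. Finally, $\mathsf{BatchThin}$ uses exact integrals of explicit functions that do not involve $f$, and we have not analyzed the cost of approximating them.

\appendix
\section{Appendix}
\subsection{Proofs of results in Section~\ref{sec:main}}\label{app:main}

\subsubsection{Counting Frequencies}

\begin{lemma}\label{lem:count}
For all positive weights and all integers $L,i\ge1$, we have $r_{Li}\le Lr_i$. If $\gamma_1=1$ and $j\ge1$, then
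\begin{align}
\cN_j(T)/T&\le4\,\cN_j(T')/T'&&(1\le T\le T'),\label{eq:mono}\\
\cN_j(T)&\le2T^{1+\delta}\prod_{i=2}^j(1+2\gamma_i^2/\delta)&&(T,\delta>0).\label{eq:rankin}
\end{align}
\end{lemma}

\begin{proof}
Let $k\ne0$ have first nonzero entry $\pm a$, where $a\ge1$. Replace $a$ by any of the $L$ integers in $(L(a-1),La]$. This keeps the support, and all vectors obtained from different $k$ are distinct. Since $r$ is affine in $a$ with nonnegative coefficients, it grows by a factor of at most $L$. Hence $r_{Li}\le Lr_i$, and $\cN_j(LT)-1\ge L(\cN_j(T)-1)$ for $T\ge1$.

Taking $L=\lfloor T'/T\rfloor$ gives $\cN_j(T)\le1+2T\cN_j(T')/T'$. If $\gamma_1=1$, then $\cN_j(T')\ge2\lfloor T'\rfloor-1\ge T'/2$, and \eqref{eq:mono} follows.

For \eqref{eq:rankin}, fix $k''=(0,k_2,\dots,k_j,0,\dots,0)$. There are no admissible values of $k_1$ if $w(k'')>T$, and at most $2T/w(k'')$ otherwise. In both cases there are at most $2(T/w(k''))^{1+\delta}$. Sum over $k''$, using $\sum_{a\ge1}(1+a/\gamma^2)^{-1-\delta}\le\gamma^2/\delta$.
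\end{proof}

\subsubsection{Spread Colorings}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
For a nonempty $J\subseteq[s]$, let $W_J$ be the space of vectors supported on $J$ and orthogonal to all $v_m$ with $m\le\theta|J|$. Then $\dim W_J\ge(1-\theta)|J|$. We claim that there is a matrix $U_J\succeq0$ of trace $1$, with range in $W_J$, such that
\begin{equation}\label{eq:subiso}
(1-\theta)U_J\preceq\diag U_J .
\end{equation}
If not, the minimax theorem gives a matrix $H\succeq0$ indexed by $J$ such that $(1-\theta)H-\diag H$ is positive definite on $W_J$. Delete the zero rows and columns of $H$ and rescale it to have unit diagonal. The result is positive semidefinite with trace at most $|J|$, so fewer than $(1-\theta)|J|$ of its eigenvalues exceed $1/(1-\theta)$. By Sylvester's law of inertia, $(1-\theta)H-\diag H$ has fewer than $\dim W_J$ positive eigenvalues. This is a contradiction.

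Start from $X_0=0$ and run $dX_t=U_J^{1/2}dB_t$, where $B$ is a Brownian motion and $J=\{i:|X_{t,i}|<1\}$. The set $J$ changes at most $s$ times. Until it is empty, $\|X_t\|_2^2-t$ is a martingale. So the walk ends after a finite expected time at some $\xi\in\{\pm1\}^s$, and $\E\xi=0$.

(i) Let $\tau$ be the first time at which $|J|<m/\theta$. Then $\langle X_\tau,v_m\rangle=0$. By \eqref{eq:subiso}, the quadratic variation of $\langle X_t,v_m\rangle$ grows at rate at most $2\|v_m\|_\infty^2\le4$. The expected time remaining after $\tau$ is $\E[s-\|X_\tau\|_2^2]\le\min\{s,m/\theta\}$.

(ii) For $z>0$ put $M_t:=\prod_{i\in S}(1+z+\sigma_iX_{t,i})^{1-\theta}$. Let $u_i:=\sigma_i/(1+z+\sigma_iX_{t,i})$ for $i\in S$, and $u_i:=0$ otherwise. By It\^o's formula and \eqref{eq:subiso}, the drift of $M_t$ is
\[
\tfrac{1-\theta}2\,M_t\;u^\top\big((1-\theta)U_J-\diag U_J\big)u\le0 .
\]
Thus $M_t$ is a bounded supermartingale, and the probability in (ii) is at most $(\frac{1+z}{2+z})^{(1-\theta)|S|}$. Let $z\to0$.
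\end{proof}

The conclusions of the lemma are closed conditions on the vectors and the law of $\xi$. The law can therefore be chosen as a measurable function of the vectors.

\begin{proof}[Proof of Proposition~\ref{prop:digits}]
\textbf{Budgets.} Let $(j,\ell)$ be active with $j\ge2$. By \eqref{eq:mono} and \eqref{eq:cond},
\[
2^\ell\cN_{j-1}(R_{j,\ell})\le2\,\cN_{j-1}(\gamma_j^2R)\le2n ,
\]
so $\theta_{j,\ell}\le\frac12$. Consider the vectors $k=(k',k_j,0,\dots,0)$ with $w(k')\le R_{j,\ell}$ and $2^{\ell-1}<|k_j|\le2^\ell$. There are at least $2^\ell\cN_{j-1}(R_{j,\ell})$ of them, and each has $w(k)\le R_{j,\ell}2^{\ell+1}/\gamma_j^2=R$. These families are disjoint for different $(j,\ell)$. The first coordinate has at most $\log n$ active digits. Therefore
\[
\sum_{(j,\ell)\text{ active}}\theta_{j,\ell}\le\frac{\log n}4+\frac{\cN_d(R)}{4n}\le\frac{\log n}2 .
\]

\textbf{Spread.} Condition on all earlier choices. By Lemma~\ref{lem:color}(ii) and independence across intervals, the digit $(j,\ell)$ takes prescribed values on $S$ with probability at most $2^{-(1-\theta_{j,\ell})|S|}$. For an inactive digit the probability is $2^{-|S|}$. Multiplying over the first $m$ digits of every coordinate gives at most $(\sqrt n\,2^{-md})^{|S|}$.

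\textbf{Variance.} Write $k=(k',k_j,0,\dots,0)$ with $k_j\ne0$. For a dyadic interval $I$ in coordinate $j$, put $d_I:=\sum_{i\in J_I}\xi_ie_{k'}(y_i)$, where $\xi$ is the coloring of $J_I$. We claim that
\begin{equation}\label{eq:V}
V_\ell:=\sum_{|I|=2^{-\ell}}\E|d_I|^2\le64\,n\min\{1,w(k')/R_{j,\ell}\}.
\end{equation}
If $(j,\ell)$ is inactive, then $V_\ell=n$ and the minimum is $1$. Suppose it is active. The test functions of frequency $\pm k'$ are among the first $\cN_{j-1}(w(k'))$ of the $\psi_m$. By Lemma~\ref{lem:color}(i),
\[
V_\ell\le4\min\{n,\ 2^\ell\cN_{j-1}(w(k'))/\theta_{j,\ell}\}.
\]
It remains to treat $w(k')\le R_{j,\ell}$. For $j\ge2$, the second entry is at most $16nw(k')/R_{j,\ell}$ by \eqref{eq:mono}. For $j=1$, it equals $2^{\ell+2}\le2n/R_{1,\ell}$. This proves \eqref{eq:V}.

Expand $\exp(2\pi\mathrm ik_jx)=\sum_Ic_I\chi_I(x)$, where the Haar function $\chi_I$ is $1$ on the left half of $I$ and $-1$ on the right half. The series converges uniformly when summed level by level. The modulus $a_\ell:=|c_I|$ depends only on the length $2^{-\ell}$ of $I$. It satisfies $\sum_\ell a_\ell^2=1$ and $a_\ell\le\pi|k_j|2^{-\ell}$. Splitting the sum at $2^\ell=|k_j|$ gives $\sum_\ell2^\ell a_\ell^2\le C|k_j|$.

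Now $\rho_k(Y)=\sum_Ic_Id_I$. Given the earlier digits, the $d_I$ of one level are independent and centered, so all the $d_I$ are orthogonal. By \eqref{eq:V},
\[
\E|\rho_k(Y)|^2=\sum_\ell a_\ell^2V_\ell\le Cn\min\Big\{1,\frac{w(k')|k_j|}{\gamma_j^2R}\Big\}\le Cn\min\Big\{1,\frac{w(k)}R\Big\}.\qedhere
\]
\end{proof}

\subsubsection{Spread Transference}

We use the main theorem of \cite{FKNP21} in its formulation for spread measures.

\begin{theorem}[\cite{FKNP21}]\label{thm:fknp}
There is an absolute constant $C_0$ with the following property. Let $n\ge2$, and let $\nu$ be a probability measure on the $n$-element subsets of a finite set $V$. Suppose that $\nu\{E:E\supseteq S\}\le q^{|S|}$ for all $S\subseteq V$. Keep each element of $V$ independently with probability $p\ge C_0q\log n$. Then, with probability at least $\frac12$, the kept set contains a member of the support of $\nu$.
\end{theorem}

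\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
\textbf{One Objective.} Fix a finitely supported probability vector $\mu$ on $\Z^d\setminus\{0\}$, and put $H(A):=\sum_k\mu_k|\rho_k(A)|^2/b(k)$. Then $H\le n^2$ and $\E H(Y)\le1$. We show that
\begin{equation}\label{eq:one}
\E\min_AH(A)\le5,
\end{equation}
where $A$ ranges over the $n$-element subsets of the pool.

Choose $m$ so large that $2^{md}\ge n$ and that $H$ changes by at most $1$ when every point moves within its dyadic cube of side $2^{-m}$. Let $V$ be the set of pairs $(i,Q)$, where $i\in[n]$ and $Q$ is such a cube. Let $\nu$ be the law of $\{(i,Q):y_i\in Q\}$ conditioned on $H(Y)\le2$. This event has probability at least $\frac12$, so $\nu$ satisfies the hypothesis of Theorem~\ref{thm:fknp} with $q=2\sqrt n\,2^{-md}$.

Split the pool into $n$ groups of $n$ samples, and extend each group to an infinite IID sequence. Take the first $Z_i$ points of sequence $i$, where the $Z_i$ are independent Poisson variables of mean $n/4$. All these points belong to the pool, except with probability at most $n(e/4)^n\le n^{-2}$.

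Assign each of these points uniformly at random to one of $t:=\lceil2\log n\rceil$ rounds. In a given round, keep $(i,Q)$ if a point of that round from sequence $i$ lies in $Q$. These events are independent over all rounds and pairs. For $n\ge n_0$, each has probability
\[
1-\exp\Big(-\frac{n2^{-md}}{4t}\Big)\ge\frac{n2^{-md}}{8t}\ge C_0q\log n .
\]
By Theorem~\ref{thm:fknp}, some round contains a member of the support of $\nu$, except with probability at most $n^{-2}$. So with probability at least $1-2n^{-2}$, we can choose one sample from each group and obtain $H(A)\le3$. Since $H\le n^2$ always, \eqref{eq:one} follows.

\textbf{All Frequencies at Once.} A selection rule is a measurable map from pools to probability vectors on $\binom{[n^2]}n$. These maps form a convex, weak-$*$ compact subset of $L^\infty$. On this set each $\E|\rho_k(A)|^2$ is affine and weak-$*$ continuous. By \eqref{eq:one} and the minimax theorem, for every finite set of nonzero frequencies some rule has $\E|\rho_k(A)|^2\le5b(k)$ on that set. By compactness, one rule has this property for all $k\ne0$.

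Finally, draw a uniform shift $\Delta$, apply this rule to the pool translated by $-\Delta$, and return the corresponding original points. The translated pool is IID uniform and independent of $\Delta$. So \eqref{eq:shift} applies and completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $b(k):=Cn\min\{1,w(k)/R\}$ with $C\ge1$ as in Proposition~\ref{prop:digits}. Since $R\le n$, we have $b(k)\ge1$. Also $w(k)\le2r(k)$ for $k\ne0$, because all weights are at most $1$. For $n\ge n_0$, \eqref{eq:main} now follows from Proposition~\ref{prop:digits} and Lemma~\ref{lem:transfer}. For $n<n_0$ the first $n$ samples suffice, since $\min\{1,r(k)/R\}\ge1/n_0$.

It remains to choose $R$. Write $\Pi_\delta:=\prod_{j=3}^d(1+2\gamma_j^2/\delta)$. Raising $\delta$ to $1/\log n$ from a smaller value at most doubles $n^\delta\Pi_\delta$. Hence some $\delta\ge1/\log n$ has $n^\delta\Pi_\delta\le3\Gamma$. Take $R:=n/(6n^\delta\Pi_\delta)$. By \eqref{eq:rankin},
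\[
\cN_d(R)\le2Rn^\delta(1+2\log n)\Pi_\delta\le n\log n .
\]
Since $\gamma_j^2(1+2\gamma_2^2/\delta)\le1+2\gamma_j^2/\delta$, it also gives, for $j\ge2$,
\[
\cN_{j-1}(\gamma_j^2R)\le2Rn^\delta\gamma_j^2\prod_{i=2}^{j-1}(1+2\gamma_i^2/\delta)\le2Rn^\delta\Pi_\delta\le n .
\]
So \eqref{eq:cond} holds, and $1/(nR)\le18\Gamma/n^2$. The choice $\delta=2/\log n$ gives the stated bound on $\Gamma$.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:other}}\label{app:other}

For a batch as in \eqref{eq:cascade}, write $Z(f):=\sum_a(f(y_a)-\int fp)$.

\begin{lemma}[One batch]\label{lem:batch}
The correction satisfies $\E G=0$ and $|G|\le\varepsilon s/6$ pointwise. For $f=\sum_if_i\phi_i\in L^2$,
\[
\E\big(Z(f)-\langle G,f\rangle\big)^2\le Cs\sum_if_i^2\min\{1,(i/(\eta^2s))^2\}.
\]
\end{lemma}

\begin{proof}
Every $F_\ell$ and $S_\ell$ is centered, and $|z-h_\ell(z)|\le\frac32\tau_\ell$ for all $z$. So $|F_\ell-S_\ell|\le3\tau_\ell$, and $|G|\le6\eta s=\varepsilon s/6$. Below we use
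\[
\|K_m(x,\cdot)\|_2^2\le2m,\qquad\sqrt{m_0m_\ell}\le\eta2^{-\ell}\tau_\ell,\qquad sm_\ell\le4^{-\ell}\tau_\ell^2 .
\]

\textbf{The Effect of One Sample.} Keep the deterministic functions $\E h_\ell(F_\ell)$ fixed. Then \eqref{eq:cascade} defines maps $\Phi_\ell$ on the range of $P_{m_0}$ with $F_\ell=\Phi_\ell(F_0)$. They are $1$-Lipschitz in $L^2$. For $u$ in this range, put $u^y:=u+K_{m_0}(\cdot,y)$ and
\[
D_\ell(x,y):=\Phi_\ell(u^y)(x)-\Phi_\ell(u)(x),\qquad E_\ell(x,y):=h_\ell(\Phi_\ell(u^y)(x))-h_\ell(\Phi_\ell(u)(x)).
\]
View these kernels as operators on $L^2$, with operator norm $\|\cdot\|$. Then $D_0=P_{m_0}$ and $D_{\ell+1}=P_{m_{\ell+1}}E_\ell$. The Lipschitz property and the identity $D_\ell=P_{m_\ell}D_\ell$ give
\begin{equation}\label{eq:D}
\|D_\ell(\cdot,y)\|_2^2\le2m_0,\qquad\|D_\ell(x,\cdot)\|_2^2\le2m_\ell\|D_\ell\|^2,\qquad|D_\ell(x,y)|\le2\sqrt{m_0m_\ell}\le2^{-\ell}\tau_\ell/4 .
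\end{equation}
By Taylor's theorem, $E_\ell(x,y)$ differs from $h_\ell'(\Phi_\ell(u)(x))D_\ell(x,y)$ by at most $D_\ell(x,y)^2/(2\tau_\ell)$. By Schur's test and \eqref{eq:D}, this remainder has operator norm at most $\sqrt{m_0m_\ell}\,\|D_\ell\|/\tau_\ell$. Since $0\le h_\ell'\le1$, we obtain
\[
\|D_{\ell+1}\|\le\|E_\ell\|\le(1+\eta2^{-\ell})\|D_\ell\| .
\]
Hence $\|D_\ell\|\le2$ and $\|E_\ell\|\le2$ for all $\ell$ and $u$.

\textbf{Truncation Is Rare.} The function $u_a:=F_0-K_{m_0}(\cdot,y_a)$ is independent of $y_a$. With $u=u_a$ we have $F_\ell(x)=\Phi_\ell(u_a)(x)+D_\ell(x,y_a)$. Reveal $y_1,\dots,y_s$ in order. By \eqref{eq:D} and $p\le2$, the Doob martingale of $F_\ell(x)$ has increments bounded by $B:=2^{-\ell}\tau_\ell/2$ and conditional variances bounded by $16m_\ell$. These variances sum to at most $V:=16\cdot4^{-\ell}\tau_\ell^2$. Freedman's inequality \cite{Fre75} bounds the probability of a deviation $z$ by $2\exp(-z^2/(2V+2Bz/3))$. Thus, for every $x$,
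\[
\Pr[|F_\ell(x)|>\tau_\ell/2]\le2e^{-c2^\ell}.
\]

\textbf{The Truncation Error.} Fix $v\in L^2$, take $u=u_a$ again, and let $\Omega_a:=\{x:|\Phi_\ell(u_a)(x)|>\frac34\tau_\ell\}$. By \eqref{eq:D}, we have $E_\ell(x,y)=0$ for $x\notin\Omega_a$, and $|F_\ell(x)|>\tau_\ell/2$ for $x\in\Omega_a$. We apply the Efron--Stein inequality and integrate over $y_a$ first:
\begin{equation}\label{eq:S}
\E\langle S_\ell,v\rangle^2\le\sum_a\E\langle E_\ell(\cdot,y_a),v\rangle^2\le8\sum_a\E\|\mathbf 1_{\Omega_a}v\|_2^2\le16se^{-c2^\ell}\|v\|_2^2 .
\end{equation}

\textbf{Conclusion.} The definition of $G$ gives
\[
Z(f)-\langle G,f\rangle=Z(f-P_{m_0}f)+\sum_{\ell\ge0}\langle S_\ell,f-P_{m_{\ell+1}}f\rangle .
\]
The first term has variance at most $2s\|f-P_{m_0}f\|_2^2$. By \eqref{eq:S} and Cauchy--Schwarz, the second moment of the whole expression is at most $Cs\sum_{\ell\ge0}256^{-\ell}\|f-P_{m_\ell}f\|_2^2$. The coefficient $f_i^2$ occurs in term $\ell$ exactly when $16^\ell>\eta^2s/i$. Summing the geometric series proves the lemma.
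\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
The batch sizes satisfy $s_t\le3s_{t+1}$ and $n2^{-t-1}\le s_t\le n2^{1-t}$. By Lemma~\ref{lem:batch}, every rejection probability lies in $[0,\varepsilon]$. This gives the sample counts and $p_t\le2$. The last batch has size $1$, so its correction is zero.

We may assume $\int f=0$. Then $s_t\int fp_t=-\langle G_{t-1},f\rangle$. Writing $Z_t$ for the functional $Z$ of batch $t$, we get
\[
n\,\err(A,f)=\sum_t\big(Z_t(f)-\langle G_t,f\rangle\big).
\]
The summands are martingale differences. So the error is centered, and their second moments add. The first bound follows from Lemma~\ref{lem:batch}, because $\sum_ts_t\min\{1,(z/s_t)^2\}\le C\min\{n,z\}$ for all $z>0$.

For $i<n$, Lemma~\ref{lem:count} gives $r_n\le\lceil n/i\rceil r_i\le2nr_i/i$. Thus $\min\{n,i\}\le2nr_i/r_n$ for every $i$, which gives the second bound.
\end{proof}

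\begin{proof}[Proof of Theorem~\ref{thm:halton}]
Fix $k\ne0$ and a coordinate $j$ with $k_j\ne0$, and write $b=b_j$. Let $\beta_\ell$ be the squared modulus of the average of $\exp(2\pi\mathrm ik_jx)$ over an interval of length $b^{-\ell}$. Then $\beta_0=0$, $\beta_\ell$ increases to $1$, and $1-\beta_\ell\le\pi^2k_j^2b^{-2\ell}/3$.

Suppose that $b^v$ exactly divides $i-i'$. The scrambled pair $(x_{i,j},x_{i',j})$ is then uniform among pairs that share exactly $v$ leading digits. Hence
\[
\E\exp(2\pi\mathrm ik_j(x_{i,j}-x_{i',j}))=\frac{b\beta_v-\beta_{v+1}}{b-1}=\sum_{\ell\ge0}(\beta_{\ell+1}-\beta_\ell)\,g_{b^{\ell+1}}(i-i'),
\]
where $g_Q(h)$ is the average of $\exp(2\pi\mathrm iah/Q)$ over the residues $a$ coprime to $Q$. Indeed, $g_{b^{\ell+1}}(i-i')$ equals $1$, $-1/(b-1)$ or $0$ according as $\ell<v$, $\ell=v$ or $\ell>v$. The outer two expressions also agree when $i=i'$.

The coordinates are scrambled independently, and $g_Q$ is multiplicative in $Q$. Let $u$ be the support of $k$. For $Q=\prod_{j\in u}b_j^{\ell_j+1}$, with $\varphi$ Euler's function,
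\[
\sum_{i,i'}g_Q(i-i')\le\frac1{\varphi(Q)}\sum_{a=1}^{Q-1}\frac1{\sin^2(\pi a/Q)}=\frac{Q^2-1}{3\varphi(Q)}\le2^{|u|}Q .
\]
In each coordinate, $\sum_\ell b^{\ell+1}(\beta_{\ell+1}-\beta_\ell)\le b\sum_\ell b^\ell\min\{1,\pi^2k_j^2b^{-2\ell}/3\}\le4\pi b|k_j|/\sqrt3$. Therefore $\E|\rho_k|^2\le\prod_{j\in u}15b_j|k_j|$. Since $r(k)\ge\prod_{j\in u}|k_j|/\gamma_j^2$, the bound follows from \eqref{eq:shift}. The last claim holds because $b_j=O(j\log(2j))$.
\end{proof}

\subsection{Proofs of results in Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Denote the pool by $x_1,\dots,x_N$.

(a) Put $L:=2\lceil2(N/n)^2\rceil\le6(N/n)^2$ and $M:=Ln$. Let $\phi:=(\phi_1,\dots,\phi_M)$. Since $M$ is even, $\|\phi(x)\|^2=M$ for all $x$. Put $W:=\sum_{a\le N}\phi(x_a)$ and $\rho:=\sum_{x\in A}\phi(x)$. Then $\E\|W\|^2=NM$, and $z_a:=\langle\phi(x_a),W\rangle-M$ has $\E z_a^2=(N-1)M$. Whichever set is selected, $\langle\rho,W\rangle\ge nM-\sqrt n\,\|z\|_2$. Hence
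\[
\E\langle\rho,W\rangle\ge nM-N\sqrt{nM}\ge nM/2 .
\]
By Cauchy--Schwarz, $\E\|\rho\|^2\ge n^2M/(4N)$. So some $i\le M$ has $\E[\err(A,\phi_i)^2]\ge1/(4N)$. By Lemma~\ref{lem:count}, $\sigma_{\WSO}(\phi_i)^2=r_i\le Lr_n$.

(b) For a fixed set $S$ of $n$ indices, put $T_j:=\frac1n(\sum_{a\in S}\sqrt2\cos2\pi x_{a,j})^2$ for $j\le M$. These variables are independent and nonnegative, with $\E T_j=1$ and $\E T_j^2\le3$. Thus $\E e^{-T_j/6}\le1-\frac16+\frac1{24}\le e^{-1/8}$, and $\Pr[\sum_jT_j\le M/2]\le e^{-M/24}$.

There are at most $(eN/n)^n$ sets $S$. With probability at least $\frac12$, all of them have $\sum_jT_j>M/2$. So for some $j\le M$, the function $\sqrt2\cos2\pi x_j$ has mean squared error at least $1/(4n)$. Its squared variation is $\gamma_j^{-2}\le\gamma_M^{-2}$.

(c) Use frequencies $k$ in the first coordinate only. The Fej\'er kernel is nonnegative, so $\sum_{|k|<2n}(1-\frac{|k|}{2n})|\rho_k(A)|^2\ge2n^2$. The term $k=0$ equals $n^2$, and the other coefficients sum to less than $2n$. Hence $\E|\rho_k(A)|^2\ge n/2$ for some $0<|k|<2n$. One of the two real basis functions of this frequency has mean squared error at least $1/(2n)$ and squared variation at most $2n/\gamma_1^2$.
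\end{proof}

\end{document}
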